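# A Modular Term Can Make Submodular Maximization Polynomially Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for maximizing a submodular function $f$ over a down-closed family have been extended to sums $f+\ell$ with $\ell$ modular, and only the constants in their guarantees change. We show that no general principle lies behind these extensions. We construct explicit down-closed families on $n$ elements over which, in polynomial time, linear functions can be maximized exactly and monotone submodular functions within $1-1/e-o(1)$. Yet once every element costs one unit, $2^{n^{1/31}}$ value queries do not suffice to reach $n^{-1/32}f(OPT)+\ell(OPT)$. Adding a single cardinality constraint has the same effect, and a variant with an explicit objective is NP-hard. We also give two general reductions for non-monotone $f$ and $\ell$ of arbitrary sign. The first shows that the modular term never costs more than a factor $O(n^{1/3})$, so its worst-case price is $n^{\Theta(1)}$. The second shows that the price is constant whenever the multilinear relaxation can be rounded, by any method.

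**Keywords:** Submodular maximization · Modular function · Down-closed family of sets · Inapproximability · List decoding

## 1 Introduction

Submodular maximization is a common framework for coverage, cut and allocation problems. Its standard tool is to solve the multilinear relaxation and then round the fractional point. For a monotone objective under a matroid constraint, this gives the optimal ratio $1-1/e$ [3, 19]. Contention resolution schemes extend the method to many other down-closed families [4]. Recently, Chen et al. [5] also determined the optimal ratio for non-monotone objectives over matroids and down-closed polytopes.

When elements have prices, the objective becomes $f+\ell$ with $\ell$ modular. This sum can be negative, so guarantees treat its two terms separately. Sviridenko et al. [23] obtained $(1-1/e)f(OPT)+\ell(OPT)$ for monotone $f$ over a matroid, and Feldman [10] removed their guessing step. Greedy [14] and measured continuous greedy [18] were adapted next. Sun et al. [21] then posed the problem for non-monotone $f$, weights of both signs and an arbitrary down-closed family. They solved its relaxation, finding a fractional point that satisfies, up to a small error,

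$$F(\mathbf x)+L(\mathbf x)\ \ge\ \tfrac1e\big(f(OPT)+\ell(OPT^+)\big)+\ell(OPT^-).$$

Here $OPT^+$ and $OPT^-$ consist of the elements of $OPT$ with non-negative and negative weight. Bodek and Feldman [2] and Qi [20] subsequently bounded the attainable coefficients without constraints and over matroids. In all these settings, guarantees with constant coefficients survive the addition of $\ell$.

This leaves a basic question about the discrete problem of [21]. *If submodular functions can be approximately maximized over a down-closed family, can submodular plus modular functions be as well?*

Several facts suggest a positive answer. For linear objectives, Lagrangian relaxation adds a budget to any down-closed family at a constant loss [16]. Contention resolution schemes never increase the expected cost. If $f$ has the gross substitutes property and $\ell\le0$, then $S\mapsto\max_{T\subseteq S}(f+\ell)(T)$ is itself monotone and submodular [17], so the modular term is free. This last argument does not extend to all submodular functions, because gross substitutes cannot approximate them within a constant [6]. To our knowledge, however, no family was known on which the answer is negative.

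### 1.1 Our Contribution

Our main result is a negative answer, with a polynomial gap.

**Theorem 1.1 (Informal).** *For infinitely many $n$ there is an explicit down-closed family $\mathcal I$ on $n$ elements with the following properties.*

1. *Membership and linear optimization over $\mathcal I$ take polynomial time.*
2. *In polynomial time, every monotone submodular function can be maximized over $\mathcal I$ within $1-1/e-o(1)$, and every non-negative submodular function within a constant.*
3. *Let $\ell(S)=-|S|$ and $\lambda\ge0$. Suppose an algorithm makes at most $2^{n^{1/31}}$ value queries and guarantees $\alpha f(OPT)+\lambda\ell(OPT)$ for all monotone submodular $f$. Then*
$$\alpha=O\big((\lambda+\log n)\,n^{-1/31}\big).$$
4. *The same bound holds for maximizing $f$ over $\{S\in\mathcal I:|S|\le k\}$ for a suitable $k$, even if the output may have $\lambda k$ elements.*

The lower bound is unconditional and holds although the algorithm knows $\mathcal I$. We also prove an NP-hardness version. The next result bounds the loss from above.

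**Theorem 1.2 (Informal).** *Let $\mathcal I$ be down-closed, $f$ non-negative submodular and $\ell$ modular. In polynomial time one can find $T\in\mathcal I$ such that*

$$\mathbb E[f(T)+\ell(T)]\ \ge\ \alpha\big(f(O)+\ell(O^+)\big)+\ell(O^-)\qquad\text{for all }O\in\mathcal I,\tag{1}$$

*where*

1. *$\alpha=\Omega(\rho/n^{1/3})$, given any $\rho$-approximation for monotone submodular maximization over $\mathcal I$;*
2. *$\alpha=\Omega(\rho)$, given any procedure that rounds the multilinear relaxation of monotone submodular functions over a solvable polytope within $\rho$.*

The second part gives a discrete counterpart of the guarantee of [21] for every family on which the relaxation without $\ell$ can be rounded.

The idea behind Theorem 1.1 is as follows. The ground set is divided into rows, and $\mathcal I$ contains exponentially many sets indexed by codewords. A typical element adds little once the rest of its row is present. Hence, for *any* monotone submodular function, almost every codeword set can be traded for the rest of its rows, and list decoding finds the few exceptions. The trade greatly increases the size of the solution, which is harmless when elements are free. We then build a function for which this increase consumes almost all the profit.

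Some ingredients come from earlier work. Lemma 5.1 adapts the uncrossing and truncation argument of Balcan and Harvey [1]. The decoder follows the usual approach to concatenated codes [13]. Encoding NP witnesses by list-decodable codes is an idea of Dobzinski and Vondrák [7].

### 1.2 Organization

Section 2 collects notation and known tools. Section 3 constructs the family and analyzes its algorithms. Section 4 gives the two reductions, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

The ground set $\mathcal S$ has $n$ elements. A family $\mathcal I\subseteq2^{\mathcal S}$ is *down-closed* if it contains all subsets of its members. We assume without loss of generality that all singletons are feasible. We write $OPT$ for a maximizer of $f+\ell$ over $\mathcal I$. Set functions are given by value oracles, and $g(A\mid U)=g(A\cup U)-g(U)$.

A *valuation* is a monotone submodular function $g$ with $g(\emptyset)=0$. Valuations are subadditive. The multilinear extension $G(\mathbf x)$ is the expected value of $g$ on a set containing each $s$ independently with probability $\mathbf x(s)$. For a valuation, $G(a\mathbf x)\ge aG(\mathbf x)$ when $a\in[0,1]$, and $0\le\partial_sG\le g(s)$. A polytope is *solvable* if linear functions can be maximized over it in polynomial time.

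**Lemma 2.1.** *Each of the following can be done in polynomial time.*

- *(a) [3] Maximize a valuation over a matroid within $1-1/e$ in expectation.*
- *(b) [3, 4] For a valuation $g$, a solvable polytope $\mathcal P\subseteq[0,1]^n$ containing $\mathbf 0$ and a fixed $\epsilon>0$, find $\mathbf x\in\mathcal P$ with $\mathbb E\,G(\mathbf x)\ge(1-1/e)\max_{\mathcal P}G-\epsilon\max_sg(s)$.*
- *(c) [22] Maximize a valuation under a knapsack constraint within $1-1/e$.*
- *(d) [11] Minimize a submodular function, or optimize a linear function over the intersection of a solvable polytope and a halfspace.*

**Lemma 2.2 ([9]).** *If $f$ is non-negative submodular and $Q$ is a uniformly random subset of $X$, then $\mathbb Ef(Q)\ge\frac14\max_{X'\subseteq X}f(X')$.*

**Lemma 2.3 ([12]).** *Let $\mathbb F$ be a finite field, and let $N$ distinct points of $\mathbb F^2$ be given. The polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dN}$ of these points can be listed in time polynomial in $N$, $d$ and $|\mathbb F|$.*

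## 3 Analysis

Let $d=2^p$ with $p\ge6$, and put

$$m=d^{21},\qquad n=d^{31},\qquad k=md^3,\qquad r=3pmd.$$

**Gadgets.** Fix a set $D\subseteq\mathbb F_{d^3}$ of $d^2$ slopes. A *gadget* consists of the $d^8$ pairs $(u,j)$, where $u$ is a point of the plane $\mathbb F_{d^3}^2$ and $j\in D$. Its *rows* are the $d^6$ sets $\{u\}\times D$. Let $\mathcal E$ be the set of the $d^5$ lines with slope in $D$. For $E\in\mathcal E$ of slope $j$, define

$$W_E=E\times\{j\},\qquad Z_E=E\times(D\setminus\{j\}).$$

The sets $W_E$ have size $d^3$ and partition the gadget. For each element of $W_E$, the rest of its row lies in $Z_E$.

**The code.** Let $\Sigma=\mathbb F_{d^7}\subset\mathbb F=\mathbb F_{d^{14}}$. Fix $\xi\in\mathbb F\setminus\Sigma$, and write each $v\in\mathbb F$ as $v_0+v_1\xi$ with $v_0,v_1\in\Sigma$. The $m$ pairs $t=(a,z)\in\mathbb F\times\Sigma$ are called *positions*. Let $\mathcal H$ be the set of the $d^{14d}$ polynomials over $\mathbb F$ of degree at most $d$ with zero constant term. The symbol of $P\in\mathcal H$ at position $(a,z)$ is

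$$P[a,z]=v_0+v_1z\in\Sigma,\qquad\text{where }v=P(a).$$

**The family.** Each position has its own $d^2$ disjoint gadgets, which gives $n$ elements in total. Fix an additive isomorphism $\Sigma\cong\mathbb F_2^{2p}\times\mathbb F_2^{5p}$. Let the first factor index the gadgets of a position, and let the second index $\mathcal E$. A symbol $\sigma$ at position $t$ thus names a gadget and a line $E$. We denote the sets $W_E$ and $Z_E$ of that gadget by $W_{t,\sigma}$ and $Z_{t,\sigma}$. For $P\in\mathcal H$, put

$$O_P=\bigcup_tW_{t,P[t]},\qquad Z_P=\bigcup_tZ_{t,P[t]}.$$

Note that $|O_P|=k$. Let $\mathcal B$ consist of all sets that can be covered by $r$ rows together with one set $Z_{t,\sigma}$ from each position $t$. Our family is

$$\mathcal I=\mathcal B\ \cup\ \{S:S\subseteq O_P\text{ for some }P\in\mathcal H\}.$$

The following algorithm maximizes a valuation over $\mathcal I$. We write $R(s)$ for the row containing $s$.

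> **Algorithm 1: Greedy with List Decoding**
>
> **Input:** a valuation $g$.
>
> 1. Start with $U=\emptyset$. Repeat $r$ times: add to $U$ a row $R$ maximizing $g(R\mid U)$.
> 2. Set $\theta=g(U)/r$, and set $\omega(s)=g\big(s\mid U\cup(R(s)\setminus\{s\})\big)$ for every element $s$.
> 3. List all $P\in\mathcal H$ with $\omega(O_P)>3md\theta$.
> 4. Find $S_0\in\mathcal B$ with $\mathbb Eg(S_0)\ge(1-1/e)\max_{\mathcal B}g$.
> 5. Return the best of $S_0$ and the listed sets $O_P$.

### 3.1 List Decoding

We need two properties of the code. The first will be used in the lower bound, and the second implements Step 3.

**Lemma 3.1.** *Two distinct polynomials in $\mathcal H$ name the same gadget at no more than $2m/d^2$ positions.*

*Proof.* The difference $P-P'$ is non-constant and has degree at most $d$. So it takes a value in $\Sigma$ for at most $d\cdot d^7$ points $a$, which is a $d^{-6}$ fraction of $\mathbb F$. For every other $a$, the map $z\mapsto P[a,z]-P'[a,z]$ is a bijection of $\Sigma$. Its component in $\mathbb F_2^{2p}$ then vanishes for exactly a $d^{-2}$ fraction of the values $z$. ∎

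**Lemma 3.2.** *Let $\omega\ge0$ be weights on $\mathcal S$ with $\omega(R)\le\theta$ for every row $R$. The polynomials $P\in\mathcal H$ with $\omega(O_P)>3md\theta$ can be listed in polynomial time.*

*Proof.* We may assume $\theta>0$. Put $w(t,\sigma)=\omega(W_{t,\sigma})/(d\theta)$. The set $W_{t,\sigma}$ meets $d^3$ rows, so $w(t,\sigma)\le d^2$. For fixed $t$, these $d^7$ sets partition the union of $d^8$ rows. Hence the mean of $w(t,\sigma)$ over $\sigma$ is at most $1$, and its second moment is at most $d^2$.

For $a,v\in\mathbb F$, define

$$\bar w(a,v)=\frac1{|\Sigma|}\sum_{z\in\Sigma}w\big((a,z),\,v_0+v_1z\big),$$

and mark the point $(a,v)$ if $\bar w(a,v)\ge2$. Fix $a$ and choose $v$ uniformly. The symbols $v_0+v_1z$, for $z\in\Sigma$, are uniform and pairwise independent. So $\bar w(a,v)$ has mean at most $1$ and variance at most $d^2/|\Sigma|=d^{-5}$. By Chebyshev's inequality, at most $d^{-5}|\mathbb F|^2=d^{23}$ points are marked in total.

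If $\omega(O_P)>3md\theta$, then the mean of $\bar w(a,P(a))$ over $a$ exceeds $3$. Since $\bar w\le d^2$, the graph of $P$ contains more than

$$|\mathbb F|/d^2=d^{12}=\sqrt{d\cdot d^{23}}$$

marked points. Lemma 2.3 lists all such polynomials, and we test each of them. ∎

### 3.2 Approximation Guarantee

**Theorem 3.1.** *Algorithm 1 runs in polynomial time. For every valuation $g$, it returns $S\in\mathcal I$ with*

$$\mathbb Eg(S)\ \ge\ \frac{1-1/e}{1+1/p}\,\max_{\mathcal I}g.$$

*Proof.* The gains in Step 1 are non-increasing and sum to $g(U)$. Hence $g(R\mid U)\le\theta$ for every row $R$. Expanding $g(R\mid U)$ one element at a time and using submodularity gives $\omega(R)\le g(R\mid U)$. So Lemma 3.2 implements Step 3.

For Step 4, regard the rows and the sets $Z_{t,\sigma}$ as items, and value a collection of items by $g$ of its union. This is a valuation, and the collections defining $\mathcal B$ form a partition matroid. Lemma 2.1(a) therefore applies.

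Now suppose $P$ is not listed. Every $s\in O_P$ satisfies $R(s)\setminus\{s\}\subseteq Z_P$, so $g(s\mid U\cup Z_P)\le\omega(s)$. It follows that

$$g(O_P)\ \le\ g(U\cup Z_P)+\omega(O_P)\ \le\ g(U\cup Z_P)+\frac{g(U)}p\ \le\ \Big(1+\frac1p\Big)\max_{\mathcal B}g,$$

where the last step uses $U\cup Z_P\in\mathcal B$. Thus either a listed set is optimal, or $\max_{\mathcal I}g\le(1+1/p)\max_{\mathcal B}g$. ∎

### 3.3 Solvability of the Polytope

**Theorem 3.2.** *Linear optimization over $\mathcal I$ and membership in $\mathcal I$ take polynomial time.*

*Proof.* Since $\mathcal I$ is down-closed, it suffices to treat weights $w\ge0$.

First we optimize over $\mathcal B$. Consider a position $t$ in which $i$ rows are to be used. We try each $\sigma$, taking $Z_{t,\sigma}$ and the $i$ rows of this position with the most weight outside $Z_{t,\sigma}$. Dynamic programming then distributes the $r$ rows among the positions.

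Next, let $U$ be the union of the $r$ heaviest rows, and let $\theta$ be the smallest of their weights. Obtain $\omega$ from $w$ by scaling each of these rows down to total weight $\theta$, and apply Lemma 3.2. Every unlisted $P$ satisfies

$$w(O_P)\ \le\ w(U)-r\theta+\omega(O_P)\ \le\ w(U).$$

So the optimum is attained in $\mathcal B$ or by a listed set.

Finally, $S\in\mathcal I$ if and only if the optimum for $w=\mathbf 1_S$ equals $|S|$. ∎

In particular, the convex hull of $\mathcal I$ is solvable, so the fractional algorithms of [10, 21] apply to it.

## 4 Additional Results

In this section $\mathcal I$ is an arbitrary down-closed family, and we prove Theorem 1.2. Let $c(s)=\max\{0,-\ell(s)\}$.

A *budget procedure of quality $\gamma\le1$* takes a valuation $g$ and a number $B\ge0$, and outputs a list of feasible sets in polynomial time. We require that for every $O\in\mathcal I$ with $B\le c(O)\le2B$, some random choice of $S$ from the list satisfies

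$$\mathbb Ec(S)\le c(O),\qquad\mathbb Eg(S)\ge\gamma g(O).$$

The choice may depend on $O$, and the expectations include the randomness of the procedure.

**Lemma 4.1.** *A budget procedure of quality $\gamma$ yields a polynomial-time algorithm satisfying (1) with $\alpha=\gamma/6$.*

*Proof.* Move the positive weights of $\ell$ into $f$, so that $\ell=-c$. Draw $M=200(n+2)$ independent uniformly random sets $Q_j\subseteq\mathcal S$, and put

$$\phi(S)=\frac1M\sum_jf(S\cap Q_j),\qquad\bar g(S)=\min_{X\supseteq S}\phi(X).$$

The function $\phi$ is non-negative submodular, and $\bar g$ is its standard monotonization (cf. [8]). Taking the union and intersection of two minimizers shows that $\bar g$ is submodular. It can be evaluated by Lemma 2.1(d).

Let $\mu(X)=\max_{X'\subseteq X}f(X')$. By Lemma 2.2 and Hoeffding's inequality, $\phi(X)<\mu(X)/5$ has probability at most $e^{-M/200}$. So with probability at least $5/6$, this happens for no $X$. Consequently $\mathbb E\bar g(O)\ge f(O)/6$ for every $O$.

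Run the procedure on $\bar g-\bar g(\emptyset)$ with $B=0$ and with every $B=2^ic(s)$, where $s\in\mathcal S$ and $0\le i\le\log_2n$. For each $O$, one of these values satisfies $B\le c(O)\le2B$. Return the set $T$ that maximizes $f-c$ among all $S\cap Q_j$ with $S$ listed. Every listed $S$ satisfies

$$f(T)-c(T)\ \ge\ \phi(S)-c(S)\ \ge\ \bar g(S)-c(S).$$

Taking expectations gives $\mathbb E[f(T)-c(T)]\ge\gamma\,\mathbb E\bar g(O)-c(O)$, and (1) follows. ∎

When $\ell=0$, Algorithm 1 is itself a budget procedure of quality at least $1/2$. This gives the non-monotone claim in part 2 of Theorem 1.1.

### 4.1 Arbitrary Algorithms

**Theorem 4.1.** *Suppose a polynomial-time algorithm $\mathcal A$ maximizes every valuation over $\mathcal I$ within $\rho$. Then (1) can be achieved with $\alpha=\rho/(84\lceil n^{1/3}\rceil)$.*

*Proof.* We give a budget procedure. Let $\nu=\lceil n^{1/3}\rceil$, and let $N_1$ be the set of elements of cost at most $B/\nu$. For $j=1,\dots,\nu$, run $\mathcal A$ on $g(\cdot\cap N_j)$. Let $S_j$ be its output intersected with $N_j$, and put $N_{j+1}=N_j\setminus S_j$. By Lemma 2.1(c), find a subset of $S_j$ of cost at most $B$ that has at least half the largest possible value. List these subsets, the singletons and $\emptyset$.

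Fix $O$ with $B\le c(O)\le2B$, and let $\mu$ be the largest value of a listed set of cost at most $c(O)$.

For $a\ge1$, a subset of $N_1$ of cost at most $aB$ splits into at most $2a$ parts of cost at most $B$. To see this, start from singletons and merge parts as long as possible. It follows that $g(O\cap S_j)\le8\mu$ for every $j$.

The sets $S_j$ are disjoint and $c(N_1)\le\nu^2B$, so some $S_i$ costs at most $\nu B$. The same splitting gives $g(S_i)\le4\nu\mu$, and hence $g(O\cap N_i)\le4\nu\mu/\rho$. Moreover, $|O\setminus N_1|\le2\nu$. By subadditivity,

$$g(O)\ \le\ g(O\setminus N_1)+\sum_{j<i}g(O\cap S_j)+g(O\cap N_i)\ \le\ 14\nu\mu/\rho.$$

Lemma 4.1 completes the proof. ∎

If $\mathcal A$ achieves $\rho$ only in expectation, repeat each call $O(\rho^{-1}\log n)$ times. With probability at least $1/2$ all calls then reach $\rho/2$, so $\alpha$ loses a further factor of $4$.

### 4.2 Rounding Algorithms

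**Theorem 4.2.** *Let $\mathcal P\subseteq[0,1]^n$ be a solvable polytope containing $\mathbf 1_S$ for all $S\in\mathcal I$. Suppose that, for every valuation $g$ and every $\mathbf y\in\mathcal P$, one can find $S\in\mathcal I$ with $\mathbb Eg(S)\ge\rho G(\mathbf y)$ in polynomial time. Then (1) can be achieved with $\alpha=\rho/288$.*

The given rounding knows nothing about costs and may return a very expensive set. We therefore fix in advance sampling rates under which *every* feasible set is cheap. They come from a logarithmic potential, as in proportional fairness [15].

*Proof.* We give a budget procedure of quality $\rho/48$. Modify $g$ so that it ignores elements of cost above $2B$. List $\emptyset$ and the singletons. If some $s$ of cost at most $2B$ has $g(s)\ge g(O)$, then choosing $\{s\}$ or $\emptyset$ with equal probability suffices. So in the analysis we may assume $g(s)\le g(O)$ for all $s$.

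The polytope $\{\mathbf x\in\mathcal P:\langle c,\mathbf x\rangle\le B\}$ contains $\frac12\mathbf 1_O$. By Lemma 2.1(b) and (d), we find a point $\mathbf x$ in it with $\mathbb EG(\mathbf x)\ge g(O)/4$. Put $v_s=c(s)\mathbf x(s)$ and $v=\sum_sv_s\le B$, and define

$$\Psi(\mathbf z)=\sum_sv_s\ln\big(\mathbf x(s)+\tfrac1n+\mathbf z(s)\big).$$

Start from $\mathbf z=\mathbf 0$. While some $\mathbf z'\in\mathcal P$ has $\langle\nabla\Psi(\mathbf z),\mathbf z'-\mathbf z\rangle>v$, replace $\mathbf z$ by $\mathbf z+n^{-2}(\mathbf z'-\mathbf z)$. The second derivative along the segment is at least $-n^2v$, so each step gains at least $v/(2n^2)$. Since $\Psi$ varies by at most $v\ln(2n+1)$, there are $O(n^2\log n)$ steps.

At termination, put

$$\mathbf y=\tfrac13\big(\mathbf x+\tfrac1n\mathbf 1+\mathbf z\big)\in\mathcal P,\qquad\theta_s=\frac{\mathbf x(s)}{6\mathbf y(s)}\le\frac12.$$

Every $S\in\mathcal I$ then satisfies

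$$\sum_{s\in S}c(s)\theta_s=\tfrac12\langle\nabla\Psi(\mathbf z),\mathbf 1_S\rangle\ \le\ \tfrac12\big(\langle\nabla\Psi(\mathbf z),\mathbf z\rangle+v\big)\ \le\ v\ \le\ B.\tag{2}$$

Let $M=48n$. Form sets $Q_1,\dots,Q_M$ by placing each $s$, independently, in a uniformly random choice of exactly $\lfloor M\theta_s\rfloor$ of them. Round $\mathbf y$ for the valuation $g'(S)=\frac1M\sum_jg(S\cap Q_j)$. Call the result $S$, and list all the sets $S\cap Q_j$.

By (2), these sets have average cost at most $B$. Their average value is $g'(S)$. Each $Q_j$ contains the elements independently, with probabilities in $[\theta_s-1/M,\theta_s]$. Hence

$$\mathbb Eg'(S)\ \ge\ \rho\,\mathbb EG'(\mathbf y)\ \ge\ \rho\Big(\mathbb EG(\mathbf x/6)-\frac{n\,g(O)}M\Big)\ \ge\ \frac{\rho\,g(O)}{48}.$$

Lemma 4.1 completes the proof. ∎

## 5 Inapproximability Results

We return to the family of Section 3. The first lemma lowers the values of many nearly independent sets at once. We apply it twice: first inside a gadget, and then to the sets $O_P$.

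**Lemma 5.1.** *Let $h$ be a valuation, and let $A_j$, $j\in J$, be sets with $h(A_j)=V$. Write $A_K=\bigcup_{j\in K}A_j$. Let $b>0$, let $\tau\ge1$ be an integer, and let $0\le\Lambda\le b\tau/2$. Suppose that*

$$h(A_K)\ge(V-b/2)|K|\qquad\text{whenever }|K|\le2\tau.$$

*Define*

$$\psi(X,K)=h(X\cup A_K)-(V-b)|K|,\qquad h^J(X)=\min\Big\{\Lambda,\ \min_{K\subseteq J,\,|K|\le\tau}\psi(X,K)\Big\}.$$

*Then $h^J$ is a valuation, $h^J\le h$, and $h^J(A_j)\le b$ for all $j\in J$. Allowing $|K|\le2\tau$ in the minimum does not change $h^J$.*

*Proof.* For $|K|\le2\tau$ we have $\psi(X,K)\ge b|K|/2$. This shows that $h^J\ge0$ and proves the last assertion. The choices $K=\emptyset$ and $K=\{j\}$ give the two upper bounds. In particular $h^J(\emptyset)=0$. Monotonicity is clear.

For submodularity, take sets $X$ and $X'$. If $h^J(X)=\Lambda$, add the inequalities $h^J(X\cup X')\le\Lambda$ and $h^J(X\cap X')\le h^J(X')$. The case $h^J(X')=\Lambda$ is symmetric. Otherwise, let $K$ and $K'$ attain the two minima. Since $h$ is monotone and submodular,

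$$\psi(X,K)+\psi(X',K')\ \ge\ \psi(X\cup X',K\cup K')+\psi(X\cap X',K\cap K').$$

As $|K\cup K'|\le2\tau$, the right side is at least $h^J(X\cup X')+h^J(X\cap X')$. ∎

The next lemma is the core of the lower bound. Each element of $W_E$ is worth $d$, whereas, beyond a small initial amount, each element of $Z_E$ is worth at most $1$.

**Lemma 5.2.** *There is a valuation $\varphi$ on a gadget, computable in polynomial time, such that*

1. *$\varphi(R)\le d^2$ for every row $R$;*
2. *$\varphi(S)\le4d^3+|S|$ for every $E\in\mathcal E$ and every $S\subseteq Z_E$;*
3. *$\varphi(W_E)=d^4$ for every $E\in\mathcal E$.*

*Proof.* Let $\Omega=\mathbb F_d^2$. Assign to the $d^2$ slopes $j\in D$ distinct non-vertical lines $C_j\subset\Omega$. Then $|C_j|=d$, and $|C_i\cap C_j|\le1$ for $i\ne j$. For a set $S$ of gadget elements and a line $E\in\mathcal E$ of slope $j$, define the following subsets of $\mathbb F_{d^3}^2\times\Omega$:

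$$\Gamma(S)=\bigcup_{(u,i)\in S}\{u\}\times C_i,\qquad A_E=E\times(\Omega\setminus C_j).$$

All the sets $A_E$ have the same size $V$. Two of them share at most $d^2$ points, because two lines meet at most once. Hence

$$|A_K|\ \ge\ V|K|-d^2\binom{|K|}2\ \ge\ (V-d^3)|K|\qquad\text{for }|K|\le2d.$$

Apply Lemma 5.1 with $h(X)=|X|$, $b=4d^3$, $\tau=d$ and $\Lambda=d^4$. For $|K|\le2d$ we obtain

$$\psi(X,K)\ \ge\ |X\setminus A_K|+3d^3|K|.\tag{3}$$

Put $\varphi(S)=h^{\mathcal E}(\Gamma(S))$. This is a valuation because $\Gamma$ preserves unions.

Part 1 follows from $|\Gamma(R)|\le|\Omega|=d^2$. For part 2, an element $(u,i)\in Z_E$ contributes only $\{u\}\times(C_i\cap C_j)$ outside $A_E$. Therefore

$$\varphi(S)\ \le\ h^{\mathcal E}(A_E)+|\Gamma(S)\setminus A_E|\ \le\ 4d^3+|S|.$$

For part 3, the set $X=\Gamma(W_E)=E\times C_j$ has $d^4$ points. It misses $A_E$ and meets every other $A_{E'}$ in at most $d$ points. So (3) gives $\psi(X,K)\ge d^4$ whenever $|K|\le d$.

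It remains to compute $h^{\mathcal E}(X)$ for a given $X$. Let $H=\{E:|X\cap A_E|>3d^3\}$. If $|K|\le d$ and $E\in K\setminus H$, then

$$\psi(X,K)-\psi(X,K\setminus\{E\})\ \ge\ (V-3d^3-d\cdot d^2)-(V-b)=0.$$

So only subsets $K\subseteq H$ matter. There are two cases.

- If $|H|\le2d$, the last assertion of Lemma 5.1 lets us minimize $\psi(X,K)$ over all $K\subseteq H$. This function is submodular in $K$, so Lemma 2.1(d) applies.
- If $|H|>2d$, take any $K$ with $|K|\le d$ and choose $d$ lines of $H\setminus K$. Each chosen $A_E$ contains at least $3d^3-2d\cdot d^2=d^3$ points of $X$ that lie neither in $A_K$ nor in another chosen set. By (3), $\psi(X,K)\ge d^4$, and so $h^{\mathcal E}(X)=d^4$. ∎

Let $f_0$ be the sum of the functions $\varphi$ over all gadgets. Then $f_0(O_P)=md^4=dk$. By subadditivity, every $S\in\mathcal B$ satisfies

$$f_0(S)\ \le\ rd^2+4d^3m+|S|\ =\ (3p+4)k+|S|.\tag{4}$$

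For $K\subseteq\mathcal H$ with $|K|\le d$, Lemma 3.1 shows that the polynomials in $K$ name at least

$$m|K|-\binom{|K|}2\frac{2m}{d^2}\ \ge\ \Big(1-\frac1d\Big)m|K|$$

different gadgets. Each contributes $d^4$, so

$$f_0\Big(\bigcup_{P\in K}O_P\Big)\ \ge\ (dk-k)|K|.\tag{5}$$

Lemma 5.1 therefore applies to $f_0$ and the sets $O_P$, with $V=dk$, $b=2k$, $\tau=d/2$ and $\Lambda=dk/2$. Define the valuations

$$f_*=f_0^{\mathcal H},\qquad f_P=f_0^{\mathcal H\setminus\{P\}}.$$

**Lemma 5.3.** *We have $f_P(O_P)=dk/2$. If $S\in\mathcal B$, or if $S\subseteq O_{P'}$ for some $P'\ne P$, then $f_P(S)-|S|\le(3p+4)k$.*

*Proof.* Let $P\notin K$ and $|K|\le d/2$. By (5),

$$\psi(O_P,K)\ \ge\ (dk-k)(|K|+1)-(dk-2k)|K|\ \ge\ dk/2,$$

which proves the first claim. The second follows from (4) and the bounds $f_P\le f_0$ and $f_P(O_{P'})\le2k$. ∎

**Theorem 5.1.** *Let $\ell(S)=-|S|$. Consider any randomized algorithm that makes at most $2^d$ value queries and outputs $T\in\mathcal I$. There is a valuation $f$ for which*

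$$\mathbb E[f(T)+\ell(T)]\le(3p+5)k,\qquad f(OPT)\ge(d/2-1)k,\qquad|OPT|\le k.$$

*Consequently, for $\alpha,\lambda\ge0$, each of the following guarantees forces $\alpha\le(3p+5+\lambda)/(d/2-1)$:*

- *$\mathbb E[f(T)+\ell(T)]\ge\alpha f(OPT)+\lambda\ell(OPT)$ for every valuation $f$;*
- *$|T|\le\lambda k$ and $\mathbb Ef(T)\ge\alpha\max\{f(S):S\in\mathcal I,\ |S|\le k\}$ for every valuation $f$.*

*Proof.* Since $p\ge6$, we have $d/2-1>3p+4$. By Lemma 5.3, the optimum of $f_P+\ell$ is therefore a subset of $O_P$, and its value is at least $(d/2-1)k$. So every $f_P$ satisfies both claims about $OPT$.

Fix the random bits of the algorithm and run it on $f_*$. For each query $S$, choose a set $K(S)$ attaining the minimum that defines $f_*(S)$. Take $K(S)=\emptyset$ if the value is $\Lambda$. Then $f_P(S)=f_*(S)$ whenever $P\notin K(S)$.

Call $P$ *exposed* if it belongs to some $K(S)$. If the output $T$ is not in $\mathcal B$, also call exposed one polynomial $P'$ with $T\subseteq O_{P'}$. The exposed polynomials form at most a fraction

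$$\frac{d\,2^{d-1}+1}{d^{14d}}\ \le\ \frac1d$$

of $\mathcal H$.

If $P$ is not exposed, the run on $f_P$ receives the same answers and returns the same $T$. Lemma 5.3 then gives $f_P(T)-|T|\le(3p+4)k$. If $P$ is exposed, every output has value at most $dk/2$. Averaging over a uniform $P$ and the random bits, the expected value of $f_P+\ell$ on the output is at most $(3p+4)k+k/2$. So some $f_P$ satisfies the first claim as well.

The two consequences follow by substitution. ∎

Since $d=n^{1/31}$, this completes the proof of Theorem 1.1. The separation also persists when the objective is explicit.

**Theorem 5.2.** *There is a class of down-closed families, described by Boolean formulas, for which Theorems 3.1 and 3.2 hold and the following is true. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always finds a feasible $T$ with*

$$f_0(T)-|T|\ \ge\ \alpha f_0(OPT)-\lambda|OPT|$$

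*when $\lambda\ge0$ and $\alpha>(3p+4+\lambda)/(d-1)$.*

*Proof.* Given a formula $\Phi$, let $d\ge64$ be the least power of two that is at least its length. Read a truth assignment from the leading bits of the coefficient vector of each $P\in\mathcal H$. Let $\mathcal I_\Phi$ consist of $\mathcal B$ and the subsets of those $O_P$ whose assignments satisfy $\Phi$. The algorithms of Section 3 remain valid if all other polynomials are deleted from their lists.

If $\Phi$ is unsatisfiable, then by (4) every feasible $T$ has $f_0(T)-|T|\le(3p+4)k$. If $\Phi$ is satisfiable, then $OPT$ lies in some $O_P$, so $|OPT|\le k$ and $f_0(OPT)\ge(d-1)k$. The guarantee then gives $f_0(T)-|T|>(3p+4)k$. Since $f_0$ is computable in polynomial time, this decides satisfiability. ∎

## 6 Conclusion

Approximability of submodular maximization over a down-closed family need not survive a unit cost per element or one cardinality constraint. This holds even for monotone objectives and families with a solvable polytope. The worst-case loss is polynomial, and it is constant for families whose multilinear relaxation can be rounded.

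We have not determined the exact exponent, which our bounds place between $1/31$ and $1/3$. Our families were also built for the purpose, and it remains open whether a classical constraint shows the same separation.
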